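# A DIRECT PROOF OF THE INITIAL BLITZ IN THE OPTIMAL ACQUISITION AND RETENTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditkowski showed that in the cost per customer model of a monopoly, with bounded marginal retention cost, an optimal policy opens with a "blitz": a period in which every customer is retained, however expensive this is. We prove this by comparing the profits of two policies. The proof uses no multipliers, Euler–Lagrange equations or differential inequalities, and it does not require convex costs. It also gives an explicit level of market penetration below which the blitz cannot end. For convex, continuously differentiable retention costs, a short supplement extends the conclusion to all nontrivial solutions of the truncated Euler–Lagrange system.

**Mathematics Subject Classification.** 49K15, 49N90, 90B60.

## 1. INTRODUCTION

A firm entering a market must divide its spending between winning customers and keeping them. Blattberg and Deighton [3] treated this choice as the maximization of customer equity. When spending may vary in time, it becomes an optimal control problem. Ditkowski [4] analyzed two such problems for a monopolist, one with total costs and one with costs per customer. Ben Rhouma and Zaccour [1] later studied a different model, for subscription services, by dynamic programming.

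The principal qualitative finding of [4] is its Proposition 3.5, which the conclusions of that paper single out as contrary to intuition. It states that when costs are incurred per customer, the optimal retention rate equals 1 on an initial time interval. This is so even if keeping a customer costs far more than the customer pays. The purpose of this paper is to give a simpler proof of that result.

### 1.1. Acquisition and retention with costs per customer

We use the dimensionless variables of [4]. Fix $T,\rho,\gamma>0$. A *policy* consists of a measurable retention rate $r:[0,T]\to[0,1]$ and an integrable acquisition rate $g:[0,T]\to[0,\infty)$. The acquired fraction $a$ of the market and the fraction $x$ of acquired customers who are still active satisfy

$$
a'=\gamma(1-a)g,\quad a(0)=0,\qquad\qquad x'=-\rho(1-r)x,\quad x(0)=1. \tag{1.1}
$$

That is,

$$
a(t)=1-e^{-\gamma\int_0^t g},\qquad x(t)=e^{-\rho\int_0^t(1-r)}. \tag{1.2}
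$$

In particular, $a$ is continuous and nondecreasing, and $x$ is positive and nonincreasing. A policy is *optimal* if it maximizes

$$
E(r,g)=\int_0^T\big[\,a x\,(1-c(r))-(1-a)\,k(g)\,\big]e^{-t}\,dt. \tag{1.3}
$$

Throughout, the costs $c$ and $k$ are continuous and nonnegative, and for some finite $L\ge0$,

$$
c(0)=k(0)=k'(0)=0,\qquad c(1)-c(r)\le L(1-r)\quad\text{for }0\le r\le1. \tag{1.4}
$$

The costs in [4] are smooth and convex, and vanish at $0$ together with their first derivatives. They therefore satisfy these assumptions with $L=c'(1)$.

### 1.2. The earlier proof and the present one

The only earlier proof we know is that of [4]. It introduces two Lagrange multipliers and eliminates them to obtain a boundary value problem for four differential equations. The estimate $c\le c'$ turns one of these equations into a differential inequality. Integrating it gives a lower bound for $c'(r(t))$ that diverges as $t\to0$, so that $r$ has to be truncated at 1.

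Here we raise $r$ to 1 on an interval $[0,\tau]$ and compare profits. This change multiplies all later customer profit by $1/x(\tau)$. Its cost is proportional to $a(\tau)$, which is small because few customers have been acquired. Both effects contain the factor $1-x(\tau)$, so optimality forces that factor to vanish.

The observation that $a(0)=0$ causes the blitz is due to [4]. Replacing a control by a constant on an interval is the classical needle variation [7], which we use without passing to a limit. For fixed $g$, the problem has the multiplicative structure of the machine maintenance model of Kamien and Schwartz [6]; see also [2].

Section 2 contains the whole proof. Section 3, which is not used in Section 2, extends the result to solutions of the equations in [4] that are not assumed to be optimal. Section 4 concludes.

## 2. THE COST PER CUSTOMER MODEL

Once $g$, and hence $a$, is fixed, the only part of (1.3) that depends on $r$ is

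$$
J(r)=\int_0^T a x\,(1-c(r))\,e^{-t}\,dt. \tag{2.1}
$$

### 2.1. Analysis by direct comparison

**Proposition 2.1.** *Fix $g$, and suppose that $r$ maximizes $J$. If $\tau\in[0,T]$ satisfies*

$$
a(\tau)<\frac{\rho}{\rho+L}\,J(r), \tag{2.2}
$$

*then $r=1$ almost everywhere on $[0,\tau]$.*

**Proof.** Put $q=x(\tau)\in(0,1]$. Let $\tilde r$ equal $1$ on $[0,\tau]$ and $r$ afterwards. By (1.2), its state equals $1$ on $[0,\tau]$ and $x/q$ afterwards. The integrals over $[\tau,T]$ therefore cancel in $J(r)-qJ(\tilde r)$. Since $J(\tilde r)\le J(r)$,

$$
(1-q)J(r)\le J(r)-qJ(\tilde r)
=\int_0^\tau a\,\big[(x-q)(1-c(1))+x\,(c(1)-c(r))\big]e^{-t}\,dt.
$$

The first term in the bracket is at most $1-q$, because $q\le x\le1$ and $c(1)\ge0$. The second is at most $Lx(1-r)=-Lx'/\rho$, by (1.4) and (1.1). Both bounds are nonnegative, and $0\le a\le a(\tau)$ on $[0,\tau]$. Hence

$$
(1-q)J(r)\le a(\tau)\int_0^\tau\Big[(1-q)e^{-t}-\frac L\rho\,x'\Big]dt
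\le(1-q)\Big(1+\frac L\rho\Big)a(\tau).
$$

By (2.2), this forces $q=1$. Thus $\int_0^\tau(1-r)\,dt=0$. $\square$

**Theorem 2.2 (the blitz).** *Under the assumptions of Section 1.1, let $(r,g)$ be an optimal policy, with value $E^*$. Then $E^*>0$, and $r=1$ almost everywhere on every interval $[0,\tau]$ with*

$$
a(\tau)<\frac{\rho}{\rho+L}\,E^*. \tag{2.3}
$$

*In particular, there is $t_b>0$ such that $r=1$ almost everywhere on $[0,t_b]$.*

**Proof.** For the constant policy $(0,\varepsilon)$ we have $x=e^{-\rho t}$, $a=\gamma\varepsilon t+O(\varepsilon^2)$ and $k(\varepsilon)=o(\varepsilon)$. So, for small $\varepsilon>0$,

$$
E^*\ge E(0,\varepsilon)=\gamma\varepsilon\int_0^T t\,e^{-(1+\rho)t}\,dt+o(\varepsilon)>0.
$$

The optimal $r$ maximizes $J$ for its own $g$, and $J(r)\ge E^*$ because $k\ge0$. Thus (2.3) implies (2.2), and Proposition 2.1 applies. Finally, (2.3) holds for all small $\tau>0$, since $a$ is continuous and $a(0)=0$. $\square$

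**Remark 2.1.** If $r$ is continuous, the conclusion holds at every point of $[0,t_b]$, which is the form stated in [4], Proposition 3.5. Nothing changes if only continuous policies are admitted. Indeed, $\tilde r$ is an almost everywhere limit of continuous retention rates, so $J(\tilde r)\le J(r)$ still holds by dominated convergence.

## 3. THE TRUNCATED EULER–LAGRANGE SYSTEM

In [4], optimal policies are studied through their Euler–Lagrange system. One may therefore also read the blitz result as a statement about every nontrivial solution of that system. We show that Proposition 2.1 covers this reading too.

In this section $c$ is also assumed to be convex and continuously differentiable on $[0,1]$, as it is in [4]. Put

$$
V(t)=\int_t^T a x\,(1-c(r))\,e^{-s}\,ds,\qquad D=\rho V-a x\,c'(r)\,e^{-t}.
$$

The retention equation of the system, in its integrated form (3.8) of [4], is $D=0$. Truncating $r$ to $[0,1]$ means requiring, almost everywhere,

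$$
D=0\ \text{ if }0<r<1,\qquad D\ge0\ \text{ if }r=1,\qquad D\le0\ \text{ if }r=0. \tag{3.1}
$$

We take (3.1) as a hypothesis. The equation for $g$ is not needed.

**Proposition 3.1.** *For such $c$, let $(r,g)$ be a policy satisfying (3.1), with $a\not\equiv0$. Then $r$ maximizes $J$, and $J(r)>0$. Consequently, $r=1$ almost everywhere on some interval $[0,t_b]$ with $t_b>0$.*

**Proof.** Let $\tilde r$ be any retention rate, with state $\tilde x$, and put $y=\tilde x/x>0$. Then $y'=\rho(\tilde r-r)y$, and $yV$ equals $J(r)$ at $t=0$ and vanishes at $t=T$. Therefore

$$
\begin{aligned}
J(\tilde r)-J(r)&=\int_0^T\big[\,y\,ax\,(1-c(\tilde r))\,e^{-t}+(yV)'\,\big]dt\\
&=\int_0^T y\,\big[\rho(\tilde r-r)V-ax\,(c(\tilde r)-c(r))\,e^{-t}\big]dt\\
&\le\int_0^T y\,(\tilde r-r)\,D\,dt\ \le\ 0,
\end{aligned}
$$

by convexity and (3.1). In particular,

$$
J(r)\ge J(0)=\int_0^T a\,e^{-(1+\rho)t}\,dt>0.
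$$

Proposition 2.1 now applies for all small $\tau>0$. $\square$

This is a standard kind of sufficiency argument. Sufficient conditions for the related maintenance model appear in [2,6], and the identity above is a continuous-time form of the performance difference formula [5].

**Remark 3.1.** The differential inequality in [4] is also used there to bound retention from below after the blitz ([4], Proposition 3.6). Comparison gives a stronger bound. In the setting of Proposition 3.1, switching $r$ to $0$ after time $t$ cannot increase $J$. Hence

$$
V(t)\ge a(t)x(t)\int_t^T e^{-\rho(s-t)}e^{-s}\,ds.
$$

By (3.1), for almost every $t$ with $a(t)>0$ and $r(t)<1$,

$$
c'(r(t))\ge\frac{\rho}{1+\rho}\Big(1-e^{-(1+\rho)(T-t)}\Big).
$$

The bound in [4] has $1+2\rho$ in both places where this one has $1+\rho$.

## 4. CONCLUSIONS

The blitz has three causes. The firm starts with no customers, its optimal profit is positive, and early retention multiplies all later customer profit. Under the slope bound in (1.4), one comparison turns these facts into a proof. It shows that an optimal policy loses no customers until the acquired fraction of the market reaches $\rho E^*/(\rho+L)$.

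As in [4], the results describe optimal policies and solutions of the associated equations. Their existence and uniqueness are not addressed here.
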